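\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\title[Embedded games via two closed sets]{Embedded Stopper-Controller Games via Two Closed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In 2020, Martin Larsson, Marvin S.~M\"uller and Josef Teichmann extended the Jourdain--Martini embedding of American into European options to nonlinear evaluations satisfying a dynamic programming principle. We give a shorter proof of their theorem in its probabilistic and its analytic form. The criterion for optimal stopping rules is read off from the axioms, as before. The remaining arguments are replaced by one observation. If the European value is continuous and its minimizing times form intervals or admit a continuous selection, then space-time is the union of two closed sets on whose intersection this value equals the American payoff. A continuous path starting in the first set must hit the intersection, and the hitting time is optimal whenever it is admissible. For time-homogeneous equations, pasting along the intersection solves the free boundary problem in the viscosity sense.
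\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The article ``Stopper-Controller Games embedded in Single-Player Control Problems'' by Martin Larsson, Marvin S.~M\"uller and Josef Teichmann, see \cite{LMT}, builds on an observation of Benjamin Jourdain and Claude Martini \cite{JM01,JM02}: minimizing a European price over time produces an American payoff whose price can often be read off from the European one. To recall the mechanism, take a strong Markov process $X$ on $E$ and a bounded payoff $g$, and put
\[
v(t,x):=\EE_{t,x}[g(X_T)],\qquad f(x):=\inf_{0\le t\le T}v(t,x).
\]
Every stopping time $\tau$ with values in $[t,T]$ satisfies
\[
\EE_{t,x}[f(X_\tau)]\le \EE_{t,x}[v(\tau,X_\tau)]=v(t,x),
\]
with equality precisely if $(\tau,X_\tau)$ lies almost surely in the contact set $\{v=f\}$. The two prices therefore agree whenever the process is certain to visit that set. The inverse problem of finding $g$ from $f$ was studied by S\"oren Christensen, Jan Kallsen and Matthias Lenga \cite{CKL}. Their Proposition~2.5 also proves the embedding in the Black--Scholes model when there is a continuous curve of minimizers.

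The embedding theorem of \cite{LMT} allows nonlinear evaluations that satisfy a dynamic programming principle. It has the following three parts, each with a counterpart for the maximum of $v$ over time.
\begin{enumerate}[label=(\Alph*)]
\item Under strict monotonicity, a stopping rule attains the value $v$ if and only if it stops in the contact set on a full scenario \cite[Theorem~2.6]{LMT}.
\item Let $X$ and $v$ be continuous, and let the minimizing times form intervals or admit a continuous selection. If one starts no later than these times, then the time of hitting them is optimal, provided it is admissible \cite[Corollaries~2.9 and~2.10]{LMT}.
\item Let $v$ be a continuous viscosity solution of a time-homogeneous backward equation, and let its first minimizing time $\vartheta$ be continuous. Then $v(t\wedge\vartheta(x),x)$ solves the free boundary problem for $f$, with smooth fit if $v$ and $\vartheta$ are $C^1$ \cite[Theorems~3.1, 3.3 and~3.4]{LMT}.
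\end{enumerate}
We prove all three parts without using any result of \cite{LMT}.

Part (A) is the strict monotonicity axiom and its converse, applied to one pair of random variables. Here our idea is that of \cite{JM01,LMT}, and the gain is only that no continuity of $v$ and no auxiliary lemma is needed. A criterion of the same kind for nonlinear Snell envelopes appears in \cite[Section~2.5]{GQY}.

The work in \cite{LMT} lies in (B) and (C), and this is where we change the argument. Instead of following the curve of minimizers, we use the two closed sets on either side of it. From the probabilistic viewpoint, a continuous path from one set to the other meets their intersection, because an interval is connected. This replaces the semicontinuity lemma, the intersection lemma and the separate fixed point argument of \cite{LMT}. From the analytic viewpoint, $v$ and $f$ paste to a continuous function, and the same connectedness statement, applied to a constant path, gives the supersolution property. No analysis of the free boundary and no translation of neighborhoods is needed. The proof also gives slightly more. The free boundary problem is solved when the minimizers form intervals, even if $\vartheta$ jumps, and smooth fit requires only continuity of $\vartheta$ and of $\nabla_xv$.

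Two further ingredients are classical. Passing a test function to a larger supersolution, as is also done in \cite{LMT}, is the standard argument for infima of supersolutions, see \cite[Section~4]{CIL}. The inequality used for smooth fit is the one behind the envelope theorem, see \cite{Dan,MS}.

Section~\ref{sec:prob} proves (A) and (B), and Section~\ref{sec:pde} proves (C). Section~\ref{sec:ex} contains two examples on the role of the assumptions. We do not revisit the particular models of \cite[Sections~4--6]{LMT}. Appendix~\ref{sec:notation} records the notation and how we read some misprints in \cite{LMT}, and Appendix~\ref{sec:visc} fixes the notion of viscosity solution.

\section{Optimal stopping under nonlinear evaluations}\label{sec:prob}

\subsection{Setup}
We adopt the framework of \cite{LMT}. Let $X$ be the coordinate process on a path space $(\Omega,\cF)$ with Polish state space $E$. Fix $T\in(0,\infty)$ and a positive measurable function $B$ of time. The admissible stopping rules at time $t$ form a class $\cT_{t,T}$ of $[t,T]$-valued random variables. Let $\cH$ be a linear space of random variables which contains the constants and is stable under multiplication by bounded random variables.

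For each $(t,x)\in[0,T]\times E$ we are given a map $\cE_{t,x}\colon\cH\to\R$. An event $G\in\cF$ is a \emph{full $(t,x)$-scenario} if
\[
\cE_{t,x}[Y\1_G]=\cE_{t,x}[Y]\qquad\text{for all }Y\in\cH.
\]
The following is assumed for all $(t,x)$ and all $Y,Z\in\cH$.
\begin{enumerate}[label=($\cE$.\Roman*),series=axioms]
\item $\cE_{t,x}$ preserves constants.
\item\label{mon} If $Y\le Z$, then $\cE_{t,x}[Y]\le\cE_{t,x}[Z]$.
\item\label{strict} If $Y\le Z$ and $\cE_{t,x}[Y]=\cE_{t,x}[Z]$, then $\{Y=Z\}$ is a full $(t,x)$-scenario.
\item\label{start} $\{X_t=x\}$ is a full $(t,x)$-scenario.
\end{enumerate}

\subsection{Value functions and optimal rules}
Given a measurable cash flow $\varrho$, we write
\[
R_{t,\tau}(\varphi):=\varrho(t,\tau,X,B)+B_\tau^{-1}\varphi(\tau,X_\tau)
\]
for the reward from stopping at $\tau$ with payoff $\varphi$. For a measurable $g\colon E\to\R$, the European value and the two embedded payoffs are
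\begin{gather}
v(t,x):=B_t\,\cE_{t,x}[R_{t,T}(g)],\notag\\
f(x):=\inf_{0\le t\le T}v(t,x),\qquad h(x):=\sup_{0\le t\le T}v(t,x).\label{eq:fh}
\end{gather}
The last two assumptions are integrability and the dynamic programming principle.
\begin{enumerate}[label=($\cE$.\Roman*),resume=axioms]
\item $R_{t,T}(g)$ belongs to $\cH$, and so do $R_{t,\tau}(v)$, $R_{t,\tau}(f)$, $R_{t,\tau}(h)$ for $\tau\in\cT_{t,T}$.
\item\label{dpp} $v(t,x)=B_t\,\cE_{t,x}[R_{t,\tau}(v)]$ for all $\tau\in\cT_{t,T}$.
\end{enumerate}
The two stopping problems have the values
\[
u(t,x):=\sup_{\tau\in\cT_{t,T}}B_t\,\cE_{t,x}[R_{t,\tau}(f)],\qquad
w(t,x):=\inf_{\tau\in\cT_{t,T}}B_t\,\cE_{t,x}[R_{t,\tau}(h)].
\]
When $\cE_{t,x}$ is a supremum or infimum of expectations, these are values of games between a stopper and a controller. Finally, put
\begin{equation}\label{eq:tstar}
t_*(x):=\{s\in[0,T]\colon v(s,x)=f(x)\},\quad
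t^*(x):=\{s\in[0,T]\colon v(s,x)=h(x)\}.
\end{equation}

\begin{theorem}\label{thm:crit}
We have $u\le v\le w$. Moreover, let $(t,x)\in[0,T]\times E$ and $\tau\in\cT_{t,T}$.
\begin{enumerate}[label=(\roman*)]
\item $B_t\,\cE_{t,x}[R_{t,\tau}(f)]=v(t,x)$ if and only if $\{\tau\in t_*(X_\tau)\}$ is a full $(t,x)$-scenario. In that case $u(t,x)=v(t,x)$.
\item $B_t\,\cE_{t,x}[R_{t,\tau}(h)]=v(t,x)$ if and only if $\{\tau\in t^*(X_\tau)\}$ is a full $(t,x)$-scenario. In that case $w(t,x)=v(t,x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z:=R_{t,\tau}(v)$, so that $B_t\,\cE_{t,x}[Z]=v(t,x)$ by \ref{dpp}. Let $Y:=R_{t,\tau}(f)\le Z$ in (i) and $Y:=R_{t,\tau}(h)\ge Z$ in (ii). Then \ref{mon} gives $u\le v\le w$. The event in the statement is $G:=\{Y=Z\}\in\cF$. If $\cE_{t,x}[Y]=\cE_{t,x}[Z]$, then $G$ is full by \ref{strict}. If $G$ is full, then
\[
\cE_{t,x}[Y]=\cE_{t,x}[Y\1_G]=\cE_{t,x}[Z\1_G]=\cE_{t,x}[Z],
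\]
so $\tau$ attains the bound $v(t,x)$.
\end{proof}

From now on $v$ is continuous. The minimum or maximum over $s\in[0,T]$ of a jointly continuous function is continuous in the remaining variables, so $f$ and $h$ are continuous as well. Everything else rests on the following notion.

\begin{definition}\label{def:split}
A \emph{splitting for $f$} is a pair $(A,D)$ of closed sets with union $[0,T]\times E$ such that
\[
\{0\}\times E\subseteq A,\qquad \{T\}\times E\subseteq D,\qquad v=f\ \text{ on }A\cap D.
\]
Splittings for $h$ are defined with $h$ in place of $f$.
\end{definition}

An interval is not the union of two disjoint nonempty closed subsets. Hence
\begin{equation}\label{eq:cross}
\text{every continuous path from $A$ to $D$ meets $A\cap D$.}
\end{equation}

\begin{theorem}\label{thm:hit}
Assume that $X$ and $v$ are continuous. Let $(A,D)$ be a splitting for $f$, let $(t,x)\in A$, and set
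\[
\tau:=\inf\{s\in[t,T]\colon (s,X_s)\in A\cap D\}\wedge T.
\]
Then $\{\tau\in t_*(X_\tau)\}$ is a full $(t,x)$-scenario. If $\tau\in\cT_{t,T}$, then
\[
u(t,x)=B_t\,\cE_{t,x}[R_{t,\tau}(f)]=v(t,x).
\]
The same holds with $(h,t^*,w)$ in place of $(f,t_*,u)$.
\end{theorem}

\begin{proof}
The entry time of a continuous process into a closed set is a stopping time, so $G:=\{v(\tau,X_\tau)=f(X_\tau)\}$ is an event. On $N:=\{X_t=x\}$ the path $s\mapsto(s,X_s)$, $s\in[t,T]$, runs from $A$ to $D$. By \eqref{eq:cross} it meets the closed set $A\cap D$, and it does so first at $\tau$. Thus $N\subseteq G$, and \ref{start} gives, for all $Y\in\cH$,
\[
\cE_{t,x}[Y\1_G]=\cE_{t,x}[Y\1_G\1_N]=\cE_{t,x}[Y\1_N]=\cE_{t,x}[Y].
\]
Now apply Theorem~\ref{thm:crit}. The argument for $h$ is identical.
\end{proof}

Inserting the two splittings of Lemma~\ref{lem:split} below gives part (B).

\begin{corollary}\label{cor:hit}
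Assume that $X$ and $v$ are continuous. The conclusions of Theorem~\ref{thm:hit} hold in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item There is a continuous $\theta$ with $\theta(y)\in t_*(y)$ for all $y\in E$, we have $t\le\theta(x)$, and $\tau=\inf\{s\ge t\colon s=\theta(X_s)\}\wedge T$.
\item The set $t_*(y)$ is convex for all $y\in E$, we have $t\le\max t_*(x)$, and $\tau=\inf\{s\ge t\colon s\in t_*(X_s)\}\wedge T$.
\end{enumerate}
The same holds with $(h,t^*,w)$ in place of $(f,t_*,u)$.
\end{corollary}

\subsection{Splittings from $t_*$ and $t^*$}
The next lemma holds for any continuous function $v$ on $[0,T]\times E$, with $E$ a metric space.

\begin{lemma}\label{lem:split}
The following are splittings for $f$.
\begin{enumerate}[label=(\alph*)]
\item If $\theta$ is a continuous selection of $t_*$, take $A=\{t\le\theta(x)\}$ and $D=\{t\ge\theta(x)\}$. Then $A\cap D=\{t=\theta(x)\}$.
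\item If every $t_*(x)$ is convex, take $A=\{t\le\max t_*(x)\}$ and $D=\{t\ge\min t_*(x)\}$. Then $A\cap D=\{t\in t_*(x)\}$.
\end{enumerate}
The same holds for $h$ and $t^*$.
\end{lemma}

\begin{proof}
Only the closedness in (b) is not immediate. A point $(t,x)$ lies in $A$ if $v(\cdot,x)$ attains its minimum in $[t,T]$, and in $D$ if it does so in $[0,t]$. That is,
\[
A=\Big\{\min_{0\le s\le T}v(s\vee t,x)=f(x)\Big\},\qquad
D=\Big\{\min_{0\le s\le T}v(s\wedge t,x)=f(x)\Big\}.
\]
Both sides of these equations are continuous in $(t,x)$. For $h$, replace $v$ by $-v$.
\end{proof}

\section{Backward equations and free boundary problems}\label{sec:pde}

\subsection{Pasting a solution}
Let now $E\subseteq\R^d$, and let $F$ be a real function on $[0,T]\times E\times\R\times\R^d\times S_d$. We abbreviate
\[
F[\phi](t,x):=F\big(t,x,\phi(t,x),\nabla_x\phi(t,x),\nabla_x^2\phi(t,x)\big).
\]
The operator $L$ of \cite{LMT} is $-F[\,\cdot\,]$. Throughout this section, $v$ is a continuous function on $[0,T]\times E$ and a viscosity solution of
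\begin{equation}\label{eq:pde}
-\partial_tv+F[v]=0\qquad\text{on }[0,T)\times E.
\end{equation}
We define $f,h,t_*,t^*$ from this $v$ by \eqref{eq:fh} and \eqref{eq:tstar}. The axioms of Section~\ref{sec:prob} play no role here.

The free boundary problem asks for a continuous function $U$ on $[0,T]\times E$ such that, in the viscosity sense,
\begin{equation}\label{eq:fbp}
\begin{aligned}
-\partial_tU+F[U]&\ge0&&\text{on }[0,T)\times E,\\
-\partial_tU+F[U]&=0&&\text{on }C:=\{U>f\},\\
U&=f&&\text{off $C$ and on }\{T\}\times E.
\end{aligned}
\end{equation}
The set $C$ is then open, so the continuous fit condition $U=f$ on $\partial C$ is included.

\begin{theorem}\label{thm:paste}
Assume that $F$ is independent of $t$ or, more generally, nondecreasing in $t$. Let $(A,D)$ be a splitting for $f$. Then
\[
U:=v\ \text{ on }A,\qquad U:=f\ \text{ on }D
\]
defines a continuous solution of \eqref{eq:fbp}.
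\end{theorem}

\begin{proof}
The two definitions agree on $A\cap D$ and the sets are closed, so $U$ is continuous. Since $f\le U\le v$ and $\{T\}\times E\subseteq D$, the last line of \eqref{eq:fbp} holds. On the open set $C$ we have $U=v$, which gives the second line.

For the first line, let $\phi$ touch $U$ from below at $(t,x)$, where $t<T$. If $(t,x)\in A$, then $\phi$ also touches $v$ from below there, and we are done. Otherwise $t>0$ and $U=f$ near $(t,x)$. Thus $\phi(\cdot,x)$ has an interior local maximum at $t$, and $\partial_t\phi(t,x)=0$. By \eqref{eq:cross}, the segment $[0,t]\times\{x\}$ contains a point $(s,x)$ with $v(s,x)=f(x)$. For all $r$, and all $y\in E$ near $x$,
\[
\psi(r,y):=\phi(t,y)\le f(y)\le v(r,y),
\]
with equality at $(s,x)$. So $\psi$ touches $v$ from below at $(s,x)$. As $\partial_r\psi=0$ and $s\le t$,
\[
0\le F[\psi](s,x)\le F[\phi](t,x)=-\partial_t\phi(t,x)+F[\phi](t,x).\qedhere
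\]
\end{proof}

Specializing to the first minimizing time gives \cite[Theorem~3.1]{LMT}.

\begin{corollary}\label{cor:fit}
Assume that $F$ is nondecreasing in $t$ and that $\vartheta(x):=\min t_*(x)$ is continuous. Then $U(t,x):=v(t\wedge\vartheta(x),x)$ solves \eqref{eq:fbp} with $C=\{t<\vartheta(x)\}$. If moreover $v$ has a continuous spatial gradient, then $f$ and $U(t,\cdot)$ are differentiable at $x$ whenever $(t,x)\in\partial C$, and the smooth fit condition
\[
\nabla_xU(t,x)=\nabla f(x)=\nabla_xv(t,x),\qquad (t,x)\in\partial C,
\]
holds.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:paste} to Lemma~\ref{lem:split}(a) with $\theta=\vartheta$. The formula for $C$ holds because $v(t,x)>f(x)$ for $t<\vartheta(x)$. If $(t,x)\in\partial C$, then $t=\vartheta(x)$, so $f(x)=U(t,x)=v(t,x)$. Hence, for $y\in E$,
\[
v(\vartheta(y),y)-v(\vartheta(y),x)\le f(y)-f(x)\le U(t,y)-U(t,x)\le v(t,y)-v(t,x).
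\]
As $y\to x$ we have $\vartheta(y)\to t$. By the mean value theorem, both outer terms equal $\nabla_xv(t,x)\cdot(y-x)+o(|y-x|)$.
\end{proof}

The problem for $h$, which is \cite[Theorem~3.3]{LMT}, follows by a change of sign.

\begin{corollary}\label{cor:sup}
Assume that $F$ is independent of $t$ or, more generally, nonincreasing in $t$. Let $(A,D)$ be a splitting for $h$, and put $W:=v$ on $A$ and $W:=h$ on $D$. Then $W$ is continuous, a subsolution of \eqref{eq:pde} on $[0,T)\times E$, a solution on $C:=\{W<h\}$, and equal to $h$ off $C$ and on $\{T\}\times E$.

If $\vartheta:=\min t^*$ is continuous, one may take $W(t,x)=v(t\wedge\vartheta(x),x)$. Then $C=\{t<\vartheta(x)\}$, and $\nabla_xW=\nabla h$ on $\partial C$ provided $v$ has a continuous spatial gradient.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:paste} and Corollary~\ref{cor:fit} to $-v$, which solves \eqref{eq:pde} for the nonlinearity $(t,x,r,p,M)\mapsto-F(t,x,-r,-p,-M)$.
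\end{proof}

\subsection{The variational form}
The remaining statement is \cite[Theorem~3.4]{LMT}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:paste}, and in particular under those of Corollary~\ref{cor:fit}, $U$ is a continuous viscosity solution of
\[
\min\{-\partial_tU+F[U],\,U-f\}=0\ \text{ on }[0,T)\times E,\qquad U(T,\cdot)=f.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:fbp}, both entries are nonnegative for a test function touching from below. For one touching from above, the first entry is nonpositive on $C$, and the second vanishes off $C$.
\end{proof}

\section{Two examples}\label{sec:ex}

\begin{example}[A jumping boundary]
On $E=\R$, the function $v(t,x)=x^3+3(T-t)x$ solves $-\partial_tv-\frac12\partial_x^2v=0$. Here $t_*(x)$ equals $\{0\}$ for $x<0$, $[0,T]$ for $x=0$, and $\{T\}$ for $x>0$. There is no continuous selection, so \cite[Theorem~3.1]{LMT} does not apply. Lemma~\ref{lem:split}(b) and Theorem~\ref{thm:paste} nevertheless show that
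\[
U(t,x)=x^3+3Tx-3t\max\{x,0\}
\]
solves \eqref{eq:fbp} for $f(x)=x^3+3T\min\{x,0\}$. Since $f$ has a kink at $0$, the continuity of $\vartheta$ cannot be dropped from the smooth fit statement.
\end{example}

\begin{example}[Time dependence]\label{ex:time}
Let $T=\pi$, $F=\cos t$ and $v(t,x)=\sin t$. Then \eqref{eq:pde} holds, $f\equiv0$, $\vartheta\equiv0$ and $U\equiv0$. But $-\partial_tU+F[U]=\cos t<0$ for $t\in(\pi/2,\pi)$. Hence (C) is false for an arbitrary time-dependent $F$.
\end{example}

\appendix

\section{Notation and conventions}\label{sec:notation}

We write $S_d$ for the symmetric $d\times d$ matrices and set $\inf\emptyset=\infty$. Functions on $E$ are regarded as functions on $[0,T]\times E$ that are constant in time. Topological notions are relative to $[0,T]\times E$. If $E\subseteq\R^d$ is not open, regularity in $x$ refers to an extension to an open neighborhood of $E$.

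Our statements differ from the printed ones in \cite{LMT} at the following points.
\begin{enumerate}
\item The statement of Theorem~2.6 there omits the factor $B_t$ and has $X_T$ for $X_\tau$. Its proof concerns the form given here.
\item Corollary~2.9 there takes the infimum over $s>t$. If that time is admissible, it is finite and stops in the closed contact set, so it is optimal by Theorem~\ref{thm:crit}. For $t<\min t_*(x)$ it agrees with our time on $\{X_t=x\}$. For $t\in t_*(x)$ it can be infinite: take $B\equiv1$, $g\equiv T$ and $\varrho(t,s,\cdot,\cdot)=t-s$, so that $v(t,x)=t$, and start at $t=0$. We therefore use $s\ge t$.
\item In the second half of that corollary, the payoff is $h$ and convexity refers to $t^*$. In Corollary~2.10, admissibility means $\tau\in\cT_{t,T}$.
\item Section~3 there lets $F$ carry a time argument, but its proofs assume invariance under time shifts. Example~\ref{ex:time} shows that some such restriction is necessary. The obstacle in its equation (3.16) is $f$, as in the proof of Theorem~3.4.
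\end{enumerate}

\section{Viscosity solutions}\label{sec:visc}

A function $\phi\in C^{1,2}$ \emph{touches $z$ from below} at a point if $\phi=z$ at that point and $\phi\le z$ on a relative neighborhood of it. Touching from above is defined with $\phi\ge z$.

\begin{definition}
Let $O\subseteq[0,T)\times E$ be relatively open. A continuous function $z$ is a \emph{viscosity supersolution} of \eqref{eq:pde} on $O$ if $-\partial_t\phi+F[\phi]\ge0$ at every point of $O$ at which a test function $\phi$ touches $z$ from below. It is a \emph{subsolution} if the reverse inequality holds wherever $\phi$ touches from above, and a \emph{solution} if it is both. The same definition applies to the variational equation.
\end{definition}

\begin{remark}
These are the directions of touching used in the proofs of \cite{LMT}. As there, the time $t=0$ is included. At $t=T$ only the terminal condition is imposed, since adding a multiple of $T-t$ to a test function would violate the inequalities there even for classical solutions.
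\end{remark}

\end{document}
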